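\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\usepackage[titletoc,title]{appendix}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\Gs}{\mathcal{G}_{m,k}}
\newcommand{\Es}{\widetilde{\mathcal{G}}_{m,k}}
\newcommand{\Ms}{\mathcal{M}_{m,k}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathrm{Pr}\left\{#1\right\}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\Data}{\mathsf{S}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
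\newcommand{\uv}{\mathbf{u}}
\newcommand{\ev}{\mathbf{e}}
\allowdisplaybreaks

\begin{document}

\title{The number of sparse Bayesian network structures and the size of their Markov equivalence classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the directed acyclic graphs (DAGs) on $m$ nodes with at most $k$ parents per node, the standard hypothesis space for learning sparse Bayesian networks (BNs). We prove that for every $k\ge2$, the Markov equivalence class of a uniformly random such DAG has bounded expected size, and a positive fraction of the DAGs are essential, i.e., alone in their class. The ratios of essential DAGs and of equivalence classes to DAGs converge as $m\to\infty$. All of this holds uniformly in $k$, and it fails for $k=1$. It was previously known only without a bound on the in-degree. In that case we find the sharp tail exponent of the class size, which answers a question of Schmid and Sly. For fixed $k\ge 2$, we show that the numbers of DAGs, of essential DAGs and of equivalence classes are each asymptotic to a positive constant times
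\[
(m!)^k\Bigl(\frac{e}{(k-1)!}\Bigr)^{m}\exp\Bigl(-3\omega\bigl((k-1)^2m/2\bigr)^{1/3}\Bigr)\,m^{-(3k^2-10k+10)/6},
\]
where $-\omega\approx-2.338$ is the largest zero of the Airy function.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Two obstacles stand between a data set and the DAG of the BN that generated it. The sample is finite, and Markov equivalent DAGs encode the same conditional independences. Ghoshal and Honorio \cite{GH} quantified the first obstacle through Fano's inequality. They avoided the second by restricting the ensemble to essential DAGs. For DAGs with at most $k$ parents per node they bounded the size of this restricted ensemble, with upper and lower bounds that differ by a factor of more than $m!$.

Their restriction raises a basic question. Are essential DAGs a vanishing part of the sparse ensemble, or is a typical sparse structure nearly determined by its conditional independences? The answer decides what structure learning can achieve with any amount of data. Without sparsity, equivalence classes are small on average \cite{GP,SS}. But almost all DAGs are dense, whereas learning algorithms usually bound the number of parents. The available theory for sparse graphs suggests the opposite answer: under a prior that penalizes edges, equivalence classes are exponentially large \cite{JES}.

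\paragraph{Contribution.}
We settle the question for every in-degree bound. First, for all $m$ and all $k\ge2$, every moment of the class size of a uniformly random DAG is bounded by a constant that depends on neither $m$ nor $k$, and at least a constant fraction of the DAGs are essential. The class size has a limit law, and the convergence is uniform in $k$ (Theorem~\ref{thm:main}). The moment bounds and limiting ratios of Schmid and Sly \cite{SS} are the case $k=\infty$.

Second, we determine the tail of the class size (Theorem~\ref{thm:tail}). Without an in-degree bound, the size is at least $t$ with limiting probability $2^{-(1/2+o(1))(\log t/\log\log t)^2}$, which answers an open question in \cite{SS}. For fixed $k\ge2$ this probability is $\exp(-\Theta(\log t\,\log\log t))$.

Third, for fixed $k\ge2$ we count DAGs, essential DAGs and equivalence classes up to a factor $1+o(1)$, with leading constants that are defined by limits (Theorem~\ref{thm:count}).

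For structure learning, these results mean that a bounded expected number of interventions turns the equivalence class of a random sparse BN into its DAG, however many variables there are.

\section{Related Work}

Robinson \cite{Rob} and Stanley \cite{Sta} counted labeled DAGs. Steinsky \cite{Ste} gave a recurrence for essential DAGs; see also Wagner \cite{Wag} for asymptotics. Gillispie and Perlman \cite{GP} enumerated equivalence classes on up to ten nodes, and their data suggested that the ratio of classes to DAGs has a positive limit. Schmid and Sly \cite{SS} proved this. They also showed that the class size exceeds $t$ with probability at most $C\exp(-(\log t)^{1+a})$ for $a=1/20$, and asked whether $a$ can be taken arbitrarily close to $1$. None of these results restricts the in-degree.

The size of equivalence classes of sparse DAGs has been asked about repeatedly; see the account in \cite{JES}. He et al.\ \cite{HJY} and Talvitie and Koivisto \cite{TK} gave algorithms for computing it. Katz et al.\ \cite{Katz} analyzed DAGs with a fixed ordering and constant edge density. Jahn et al.\ \cite{JES} proved lower bounds under edge-penalizing priors.

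Stretched exponentials of Airy type were found by Elvey Price et al.\ \cite{EFW} for compacted and relaxed binary trees, and by Ghosh Dastidar and Wallner \cite{GW} for relaxed $k$-ary trees, in both cases up to constant factors. These objects are unlabeled single-source DAGs with ordered edges. Leading constants have recently been obtained for tree-child networks \cite{Pons,TC}. Appendix~\ref{app:comparison} compares the models and identifies the ideas we borrow.

\section{Preliminaries}

All DAGs have labeled nodes, and $[m]=\{1,\dots,m\}$. We write $\pi_v(G)$, or simply $\pi_v$, for the parent set of node $v$ in $G$. The skeleton of a DAG is its underlying undirected graph. A v-structure is a triple $a\to v\leftarrow b$ with $a$ and $b$ nonadjacent. Logarithms are natural.

\begin{definition}
The Markov equivalence class $[G]$ consists of the DAGs that imply the same conditional independences as $G$. The DAG $G$ is \emph{essential} if $|[G]|=1$. An edge $u\to v$ is \emph{covered} if $\pi_v=\pi_u\cup\{u\}$.
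\end{definition}

We use two classical facts.
\begin{enumerate}[(F1)]
\item Two DAGs are Markov equivalent if and only if they have the same skeleton and the same v-structures \cite{VP}.
\item Reversing a covered edge produces an equivalent DAG. If $G'$ and $G''$ are equivalent, then $G'$ can be turned into $G''$ by reversing, once each, the edges on which they differ, in an order such that each edge is covered when it is reversed \cite{Chi}.
\end{enumerate}
In particular, a DAG is essential exactly when it has no covered edge. Reversing a covered edge exchanges the in-degrees of its endpoints, so equivalent DAGs have the same maximum in-degree.

\section{Problem Formulation}

For $k\in\{1,2,\dots\}\cup\{\infty\}$, let $\Gs$ be the set of DAGs on $[m]$ with all in-degrees at most $k$. Let $\Es$ be the set of its essential members, and let $\Ms$ be the set of its equivalence classes. \emph{Throughout, $G$ is uniformly distributed on $\Gs$.} Then
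\begin{align}
\frac{|\Es|}{|\Gs|}=\Prob{|[G]|=1},\qquad \frac{|\Ms|}{|\Gs|}=\E\,\frac1{|[G]|}. \label{eq:ratios}
\end{align}
Our goals are therefore the law of $|[G]|$ and the size of $\Gs$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line, and subscripts indicate dependence on a parameter.

\section{Main Results}
\label{sec:main}

We encode $G$ by a random walk and follow the growth of $[G]$ along the walk. All statements in this section are proved in Appendix~\ref{app:main}.

\paragraph{A Random Walk Encoding.}
List the nodes of $G$ in consecutive \emph{blocks}, sorting each block by label. Block $0$ consists of the nodes without parents. For $j=1,\dots,m-1$, block $j$ consists of the children of the $j$-th listed node whose parents all lie among the first $j$ listed nodes. From now on, nodes are named by their positions in this list. The parent set of a node in block $j$ belongs to $\As_j$, where
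\[
\As_0=\{\varnothing\},\qquad \As_j=\{A\subseteq[j]: j\in A,\ |A|\le k\}\quad(j\ge1).
\]
Put $d_j=|\As_j|$. Then $d_0=1$ and $d_j=\sum_{i=0}^{k-1}\binom{j-1}{i}$ for $j\ge1$. Put $q_0=1$ and $q_j=d_{j-1}/d_j\le1$.

Let $\xi_j$ be the size of block $j$, and let
\[
S_j=\xi_0+\dots+\xi_{j-1},\qquad Y_j=S_j-j.
\]
Call $\xi=(\xi_0,\dots,\xi_{m-1})$ \emph{admissible} if $Y_j\ge0$ for all $j\le m$ and $Y_m=0$.

\begin{lemma}[Encoding]
\label{lem:encoding}
The list is a topological order of $G$, and $\xi$ is admissible. The probability of an admissible $\xi$ is proportional to $\prod_{j<m}d_j^{\xi_j}/\xi_j!$. Given $\xi$, the parent sets are independent, and those in block $j$ are uniform on $\As_j$. Moreover,
\begin{align}
|\Gs|=m!\,e^m\,Z_m\prod_{j<m}d_j,\qquad\text{where}\quad Z_m=\sum_{\xi\ \mathrm{admissible}}\ \prod_{j<m}\frac{e^{-1}}{\xi_j!}\,q_j^{Y_j}. \label{eq:count}
\end{align}
\end{lemma}

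Thus $Y$ is a nonnegative random walk bridge with centered Poisson steps, penalized by the factors $q_j^{Y_j}$. Let $\Fs_j$ be the $\sigma$-field generated by the sizes of blocks $0,\dots,j-1$ and the parent sets in these blocks. Let $G_v$ be the subgraph of $G$ induced by the first $v$ nodes.

\begin{lemma}[Block sizes]
\label{lem:blocks}
The following hold for $1\le k\le\infty$ and $0\le j<m$.
\begin{enumerate}[(a)]
\item $\E[\xi_j\mid\Fs_j]\le2$, and $\E[(1+x)^{\xi_j}\mid\Fs_j]\le e^{2x}$ for all $x\ge0$.
\item If $1\le j<k$, then $\E[\xi_j\mid\Fs_j]\le5/6$ on the event $Y_j\ge1$.
\item Let $(s_0,\dots,s_{n-1})$ be an initial segment of an admissible sequence. Put $y=\sum_{i<n}s_i-n$ and $W=\prod_{i<n}d_i^{s_i-1}/s_i!$. The probability that $\xi$ begins with this segment is at most $(y+1)d_n^{-y}W$. If $y=0$, it is at least $e^{-n}W$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Local limit]
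\label{lem:limit}
Fix $n$. For every $k$, the law of $G_{S_n}$ converges in total variation as $m\to\infty$. If $\min(m,k)\to\infty$, it converges to the limit obtained for $k=\infty$.
\end{lemma}

\paragraph{Growth of Equivalence Classes.}
Let $T_v=|[G_v]|$ and $T_0=1$. Let $U_j=T_{S_j}$ be the class size after $j$ blocks, so that $U_1=1$ and $U_m=|[G]|$. When $k=2$, call a node \emph{active} unless it has two nonadjacent parents.

The next lemma is the key step. A large class offers a new node many ways to enlarge it further. However, each \emph{single member} of the class offers very few, and $T_v/T_{v-1}$ is an average over members. The resulting bound does not depend on the class built so far.

\begin{lemma}[Adding one node]
\label{lem:growth}
For every $v$ we have $1\le T_v/T_{v-1}\le|\pi_v|+1$. If $v$ lies in block $j\ge1$, then for all real $r\ge1$,
\begin{align}
\E\bigl[(T_v/T_{v-1})^r\,\big|\,\xi,G_{v-1}\bigr]\le1+x_j,\qquad x_j=\frac{(\min(j,k)+1)^{r+1}}{d_j}. \label{eq:xj}
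\end{align}
If in addition $k=2$, then $T_v=T_{v-1}$ unless both $v$ and $j$ are active.
\end{lemma}

The series $\sum_jx_j$ converges when $k\ge3$. When $k=2$ it is harmonic, and we also need the fact that few nodes are active.

\begin{lemma}[Moments and localization]
\label{lem:moments}
Let $2\le k\le\infty$, $r\ge1$ and $2\le n\le m$. Then
\[
\E\,|[G]|^r\le C_r\qquad\text{and}\qquad\Prob{|[G]|\ne U_n}\le\frac{C\log n}{n}.
\]
For finite $k$ we also have $\log\E\,|[G]|^r\le C(k+1)^{2r}$.
\end{lemma}

\begin{lemma}[Essential DAGs]
\label{lem:essential}
For all $m\ge1$ and $2\le k\le\infty$, the DAG $G$ is essential with probability at least $c$.
\end{lemma}

\begin{theorem}[Equivalence classes under an in-degree bound]
\label{thm:main}
\leavevmode
\begin{enumerate}[(a)]
\item For all $m\ge1$, $2\le k\le\infty$ and $r\ge1$,
\[
\E\,|[G]|^r\le C_r\qquad\text{and}\qquad c\,|\Gs|\le|\Es|\le|\Ms|\le|\Gs|.
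\]
\item There are probability distributions $\nu_k$ on the positive integers such that the law of $|[G]|$ converges to $\nu_k$ in total variation as $m\to\infty$, uniformly in $2\le k\le\infty$. Also, $\nu_k\to\nu_\infty$ as $k\to\infty$.
\item As $m\to\infty$, uniformly in $2\le k\le\infty$,
\[
\frac{|\Es|}{|\Gs|}\to\alpha_k:=\nu_k(1),\qquad\frac{|\Ms|}{|\Gs|}\to\beta_k:=\sum_{t\ge1}\frac{\nu_k(t)}{t},
\]
and $\beta_k\ge\alpha_k\ge c$.
\end{enumerate}
\end{theorem}

\begin{remark}
\label{rem:forest}
The condition $k\ge2$ is necessary. For $k=1$, the DAG is a forest of $\xi_0$ trees, each of which can be rerooted freely. Only the empty graph is essential. Also $|[G]|\ge m/\xi_0$, so Lemma~\ref{lem:blocks}(a) bounds the ratio of classes to DAGs by $2/m$.
\end{remark}

\begin{theorem}[Tail of the class size]
\label{thm:tail}
Let $p_k(t)$ denote either $\nu_k([t,\infty))$ or $\sup_m\Prob{|[G]|\ge t}$. As $t\to\infty$,
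\[
-\log p_\infty(t)=\Bigl(\frac{\log2}{2}+o(1)\Bigr)\Bigl(\frac{\log t}{\log\log t}\Bigr)^2,
\]
and $-\log p_k(t)=\Theta_k(\log t\,\log\log t)$ for every finite $k\ge2$.
\end{theorem}

\begin{remark}
The bound $C\exp(-(\log t)^{1+a})$ of Schmid and Sly \cite[Theorem 1.1]{SS} therefore holds for every $a<1$, with $C$ depending on $a$. It fails for $a=1$.
\end{remark}

\paragraph{Enumerating Sparse DAGs.}
Since $e^{-m}\le Z_m\le1$, Lemma~\ref{lem:encoding} and Theorem~\ref{thm:main} already determine $|\Es|$ within a factor $Ce^m$ for all $m$ and $k\ge2$. The corresponding gap in \cite[Lemma 2]{GH} exceeds $m!$. For fixed $k$ we can evaluate $Z_m$ asymptotically. Let $-\omega$ be the largest zero of the Airy function $\Ai$, and put
\[
\gamma_k=3\omega\bigl((k-1)^2/2\bigr)^{1/3}.
\]

\begin{lemma}
\label{lem:Z}
For every finite $k\ge2$ there is $z_k>0$ such that
\[
Z_m=z_k\,e^{-\gamma_km^{1/3}}\,m^{7(k-1)/6-1/2}\bigl(1+\Oh_k(m^{-1/3})\bigr).
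\]
\end{lemma}

\begin{theorem}[Number of sparse structures]
\label{thm:count}
For every finite $k\ge2$ there is $\kappa_k>0$ such that
\[
|\Gs|=\kappa_k\,(m!)^k\Bigl(\frac{e}{(k-1)!}\Bigr)^m e^{-\gamma_km^{1/3}}\,m^{-(3k^2-10k+10)/6}\bigl(1+\Oh_k(m^{-1/3})\bigr).
\]
Furthermore, $|\Es|\sim\alpha_k|\Gs|$ and $|\Ms|\sim\beta_k|\Gs|$ as $m\to\infty$.
\end{theorem}

Table~\ref{tab:summary} collects the three regimes.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\hline
 & $|\Es|/|\Gs|$ & $|\Ms|/|\Gs|$ & $-\log p_k(t)$\\
\hline
$k=1$ & $\to0$ & $\le2/m$ & no limit law\\
$2\le k<\infty$ & $\to\alpha_k\ge c$ & $\to\beta_k\ge c$ & $\Theta_k(\log t\,\log\log t)$\\
$k=\infty$ & $\to\alpha_\infty$ & $\to\beta_\infty$ & $\sim\frac{\log2}{2}(\log t/\log\log t)^2$\\
\hline
\end{tabular}
\caption{\small Markov equivalence among DAGs with at most $k$ parents per node. The two limits in the last row were known \cite{SS}. They are also the limits along any sequence $k=k(m)\to\infty$.}
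\label{tab:summary}
\end{table}

\section{Implications for Structure Learning}
\label{sec:implications}

As in \cite{GH}, suppose that nature draws $G$, then parameters for a BN on $G$, and then a data set $\Data$. A decoder $\zeta$ maps $\Data$ to a DAG. Here $G$ ranges over all of $\Gs$. The two corollaries below are proved in Appendix~\ref{app:implications}.

\paragraph{Recovering the DAG Itself.}
Call the model \emph{likelihood equivalent} if the law of $\Data$ given $G$ depends only on $[G]$. The BDe priors for conditional probability tables have this property \cite{HGC}.

\begin{corollary}
\label{cor:recovery}
Let $2\le k\le\infty$ and $\beta_{m,k}=|\Ms|/|\Gs|$, so that $\beta_{m,k}\ge c$ and $\beta_{m,k}\to\beta_k$.
\begin{enumerate}[(a)]
\item In a likelihood equivalent model, every decoder satisfies $\Prob{\zeta(\Data)=G}\le\beta_{m,k}$, whatever the sample size.
\item In any model, if $\Prob{\zeta(\Data)\notin[G]}\le\delta$, then a uniformly random member of $[\zeta(\Data)]$ equals $G$ with probability at least $\beta_{m,k}-\delta$.
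\item The expected number of edges whose orientation is not determined by $[G]$ is at most $C$.
\end{enumerate}
\end{corollary}

\begin{remark}
In a likelihood equivalent model in which $[G]$ can be learned consistently, $\beta_{m,k}$ is thus the exact large-sample limit for recovering the DAG from observations. An ideal intervention on a node reveals the orientation of its incident edges. By (c), an expected number of at most $C$ such interventions completes the recovery.
\end{remark}

\paragraph{Entropy of the Sparse Ensemble.}
Fano's inequality takes as input the entropy of the object to be recovered.

\begin{corollary}
\label{cor:entropy}
For all $m$ and $k\ge2$, the entropy of $[G]$ and the quantities $\log|\Gs|$, $\log|\Ms|$ and $\log|\Es|$ differ by at most $C$. For fixed finite $k\ge2$, each of them equals
\[
km\log m-\bigl(k-1+\log(k-1)!\bigr)m-\gamma_km^{1/3}+\frac{(k-1)(10-3k)}{6}\log m
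\]
plus a term that converges as $m\to\infty$.
\end{corollary}

\begin{remark}
The restriction to essential DAGs in \cite{GH} therefore loses only a bounded amount of entropy, at every sparsity level $k\ge2$. The exact count does not change the order of the sample size bounds obtained there.
\end{remark}

\paragraph{Concluding Remarks}
We have no closed forms for $\alpha_k$, $\beta_k$ and $\kappa_k$, and we do not know whether $\alpha_k$ and $\beta_k$ are monotone in $k$. Theorem~\ref{thm:main} is uniform in $k$, but Theorem~\ref{thm:count} is not. An asymptotic formula for growing $k$ would connect it with the classical count of all DAGs.

\clearpage
\begin{appendices}

\section{Comparison with Other Random DAG Models}
\label{app:comparison}

Jahn et al.\ \cite{JES} weight a DAG by $(p/(1-p))^{\#\text{edges}}$. For $6/m\le p=o(1/\log m)$, they show that its class has size at least $2^{\Omega(p^{-1}/\log^2p^{-1})}$ with high probability. The reversible edges they find are attached to the many sources that this prior creates. An in-degree bound also forces sparsity, but by Lemma~\ref{lem:blocks}(a) it leaves at most two sources on average. Large classes are therefore not a consequence of sparsity alone.

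Schmid and Sly \cite{SS} cut a dense DAG at layers consisting of a single node and use the resulting renewal structure. In our encoding this rests on the penalty $q_j=1/2$ being constant. For finite $k$ we have $q_j\to1$, so we use monotonicity in place of renewal.

Several of our tools have precedents. The listing of the nodes is Kahn's topological sort \cite{Kahn}, and sums of the form \eqref{eq:count} also count generalized parking functions \cite{KY}. Katz et al.\ \cite{Katz} use the fact that later nodes do not affect which earlier edges can be oriented. An analogue of our monotonicity property \eqref{eq:mono} appears in the work on relaxed trees \cite{EFW,GW}, as does the use of an Airy profile as an approximate solution. The Airy operator as the scaling limit of area-penalized walks is studied in \cite{ISV}. We prove the versions that we need.

\section{Proofs of Main Results}
\label{app:main}

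Throughout, $N$ is a Poisson variable with mean $1$. Define matrices indexed by the nonnegative integers by
\[
P(y,y')=\Prob{y+N-1=y'},\qquad D_j=\mathrm{diag}\bigl(q_j^y\bigr)_{y\ge0}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:encoding}]
Let $1\le j\le m$, and suppose that blocks $0,\dots,j-1$ have been formed, with $S_{j-1}\ge j-1$. If $S_j=j-1$, then some nodes are unlisted, and by acyclicity one of them has no unlisted parent. Its parents lie among the first $j-1$ nodes, so it belongs to one of the blocks already formed, a contradiction. Hence $S_j\ge j$. By induction the procedure is well defined and $\xi$ is admissible. A node in block $j$ has position greater than $S_j\ge j$, so it follows its parents.

Conversely, choose an admissible $\xi$, one of the $m!/\prod_j\xi_j!$ partitions of the labels into blocks of these sizes, and a member of $\As_j$ for each position in block $j$. These choices define a DAG in $\Gs$. By induction on $j$, the procedure recovers them from that DAG. The correspondence is therefore a bijection. This gives the stated law, and $|\Gs|=m!\sum_\xi\prod_jd_j^{\xi_j}/\xi_j!$.

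Finally, since $\xi_j-1=Y_{j+1}-Y_j$ and $Y_0=0$,
\begin{align}
\prod_{j<n}d_j^{\xi_j-1}=d_{n-1}^{Y_n}\prod_{j<n}q_j^{Y_j}\qquad(1\le n\le m). \label{eq:parts}
\end{align}
The case $n=m$ gives \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Let $B_m$ be the indicator vector of $0$, and let $B_j=D_jPB_{j+1}$ for $j<m$. Then $Z_m=B_0(0)$. By Lemma~\ref{lem:encoding} and \eqref{eq:parts}, with $y_0=0$,
\begin{align}
\Prob{Y_1=y_1,\dots,Y_n=y_n}=\frac{B_n(y_n)}{B_0(0)}\prod_{j<n}q_j^{y_j}P(y_j,y_{j+1}). \label{eq:law}
\end{align}
In particular, given $\Fs_j$ and $Y_j=y$, the probability that $\xi_j=s$ is proportional to $B_{j+1}(y+s-1)/s!$, where $B_{j+1}(-1)=0$. We claim that for every $j\le m$,
\begin{align}
y\mapsto\frac{B_j(y)}{(y+1)\,q_j^{y}}\quad\text{is nonincreasing.} \label{eq:mono}
\end{align}
This is clear for $j=m$. If it holds for $j+1$, then $B_{j+1}(y)=(y+1)g(y)$ with $g$ nonincreasing, because $q_{j+1}\le1$. The function $\bar g(y)=\E\,g(y+N)$ is also nonincreasing. The identity $\E[NF(N)]=\E\,F(N+1)$ gives
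\[
(PB_{j+1})(y)=y\,\bar g(y-1)+\bar g(y),
\]
where the first term is absent for $y=0$. So $(PB_{j+1})(y)/(y+1)$ equals $\bar g(0)$ for $y=0$, and lies between $\bar g(y)$ and $\bar g(y-1)$ for $y\ge1$. This proves \eqref{eq:mono}. Taking $g=1$ in the same computation shows that $P$ fixes the function $y\mapsto y+1$.

(a) Reweighting a law on the integers by a nonincreasing function makes it stochastically smaller. By \eqref{eq:mono}, the conditional law of $\xi_j$ is thus dominated by the law proportional to $(y+s)/s!$. The latter is a mixture of the laws of $N$ and $N+1$. Finally, $\E(N+1)=2$ and $\E(1+x)^{N+1}=(1+x)e^x\le e^{2x}$.

(b) Here $q_{j+1}=1/2$. By \eqref{eq:mono}, the conditional law of $\xi_j$ is dominated by the law proportional to $2^{-s}(y+s)/s!$. Its mean is $\frac12+\frac1{2y+1}$, which is at most $\frac56$ for $y\ge1$.

(c) By \eqref{eq:parts} and \eqref{eq:law}, the probability equals $e^{-n}d_{n-1}^{-y}W\,B_n(y)/B_0(0)$. By \eqref{eq:mono}, $B_n(y)\le(y+1)q_n^yB_n(0)$ for every $y$. Since $P$ fixes $y\mapsto y+1$ and all $q_j\le1$, this implies $B_0(0)\le B_n(0)$. The path that stays at $0$ until time $n$ gives $B_0(0)\ge e^{-n}B_n(0)$. Both claims follow.
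\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
By Lemma~\ref{lem:encoding}, the law of $G_{S_n}$ given $(Y_1,\dots,Y_n)$ does not depend on $m$, and it does not depend on $k$ once $k\ge n$. So it suffices to treat $(Y_1,\dots,Y_n)$.

Fix $k$, and write $B_j^m$ to show the dependence on $m$. For $j\le m$ and $y<y'$ we have
\[
B_j^m(y)\,B_j^{m+1}(y')\ge B_j^m(y')\,B_j^{m+1}(y).
\]
Indeed, for $j=m$ the right side vanishes. All $2\times2$ minors of $D_jP$ are nonnegative, because the Poisson law is log-concave. The Cauchy--Binet formula therefore carries the inequality from $j+1$ to $j$.

It follows that $B_n^m(y)/B_n^m(0)$ is nondecreasing in $m$. By \eqref{eq:law}, the law of $(Y_1,\dots,Y_n)$ is obtained by normalizing the weights
\[
\frac{B^m_n(y_n)}{B^m_n(0)}\prod_{j<n}q_j^{y_j}P(y_j,y_{j+1}).
\]
These weights increase with $m$, and their sum is $B^m_0(0)/B^m_n(0)\in[e^{-n},1]$. Monotone convergence proves the first claim.

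Now let $L=\min(m,k)$, and fix $n'\ge n$ with $n'<L$. By Lemma~\ref{lem:blocks}, $\E\,Y_{n'}\le n'$, and between times $n'$ and $L$ the walk has drift at most $-1/6$ whenever it is positive. Optional stopping gives
\[
\Prob{Y_j>0\text{ for all }n'\le j\le L}\le\frac{6n'}{L-n'}.
\]
Let $\tau$ be the last $j\le L$ with $Y_j=0$. The numbers $q_j$ with $j\le k$ are the same as for $k=\infty$. By \eqref{eq:law}, given $\tau=\ell$, the path $(Y_0,\dots,Y_\ell)$ is therefore distributed as the walk of a uniform member of $\mathcal{G}_{\ell,\infty}$. Up to an error $6n'/(L-n')$ in total variation, the law of $(Y_1,\dots,Y_n)$ is thus a mixture of its laws under $\mathcal{G}_{\ell,\infty}$ with $\ell\ge n'$. Let $L\to\infty$ and then $n'\to\infty$, and apply the first claim with $k=\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Write $A=\pi_v(G)$. By (F1), deleting $v$ from a member of $[G_v]$ gives a member of $[G_{v-1}]$. For $G'\in[G_{v-1}]$, let $\ext(G',A)$ be the number of members of $[G_v]$ that extend $G'$ in this sense. Then
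\begin{align}
\frac{T_v}{T_{v-1}}=\frac1{T_{v-1}}\sum_{G'\in[G_{v-1}]}\ext(G',A). \label{eq:average}
\end{align}
Add $v$ to $G'$ as a sink with parent set $A$, and call the result $G'_+$. It has the skeleton and the v-structures of $G_v$. Hence $\ext(G',A)\ge1$.

An extension of $G'$ is determined by the parent set of $v$, which is a subset of $A$. These subsets form a chain. Otherwise there are $a,b\in A$ with $a\to v\to b$ in one extension and $b\to v\to a$ in another. If $a$ and $b$ are adjacent, one of the two extensions has a cycle. If they are not, both lack the v-structure $a\to v\leftarrow b$ of $G_v$. Hence $\ext(G',A)\le|A|+1$, which proves the first claim.

Let $v$ lie in block $j\ge1$, and suppose that $\ext(G',A)>1$. Apply (F2) to $G'_+$ and another extension. They differ only on edges at $v$, so some edge $u\to v$ is covered in $G'_+$. That is,
\begin{align}
A=\pi_u(G')\cup\{u\}. \label{eq:covered}
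\end{align}
Since $j\in A\subseteq[j]$, either $u=j$, or $u<j$ and $u$ is adjacent to $j$. Thus $u\in\pi_j(G)\cup\{j\}$. For fixed $G'$, at most $\min(j,k)+1$ of the $d_j$ equally likely sets $A\in\As_j$ can therefore have $\ext(G',A)>1$. For each of them, $\ext(G',A)\le\min(j,k)+1$. So the mean of $\ext(G',A)^r$ over $A$ is at most $1+x_j$. Jensen's inequality applied to \eqref{eq:average} gives \eqref{eq:xj}.

Finally let $k=2$. If $v$ is not active, both of its edges in $G_v$ lie in a v-structure, so each $G'$ has only one extension. If $j$ is not active, its two parents in $G$ are parents of $j$ in every $G'$. Then \eqref{eq:covered} forces $u=j$ and $|A|\ge3$, which is impossible.
\end{proof}

For $k=2$ we have $d_j=j$ for $j\ge1$, and the next two proofs use the following estimate. Let $b(j)$ be the index of the block that contains node $j$. Then $b(j)<j$, and $b(j)$ is $\Fs_j$-measurable. Applying Lemma~\ref{lem:blocks}(a) twice, and grouping the nodes by block, we get
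\begin{align}
\E\sum_{j=n}^{m-1}\frac{\xi_j}{j\,(b(j)+1)}\le2\sum_{i=0}^{m-1}\frac{\E\,\xi_i}{(i+1)\max(i+1,n)}\le\frac{4(2+\log n)}{n}. \label{eq:k2sum}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
\emph{Case $k\ge3$.} Lemmas~\ref{lem:growth} and~\ref{lem:blocks}(a) give
\begin{align}
\E[U_{j+1}^r\mid\Fs_j]\le U_j^r\,\E[(1+x_j)^{\xi_j}\mid\Fs_j]\le U_j^r\,e^{2x_j}\qquad(1\le j<m). \label{eq:step}
\end{align}
If $j\le2k$, then $d_j\ge2^{j-2}$. If $j>2k$, then
\[
d_j\ge\binom{j-1}{k-1}\ge\binom{2k-1}{k-1}\Bigl(\frac j{2k}\Bigr)^{k-1}\ge\frac{4^k}{4k}\Bigl(\frac j{2k}\Bigr)^2.
\]
In both cases $x_j\le C_r/j^2$, uniformly in $k$. Hence $\E\,U_m^r\le\exp(2\sum_jx_j)\le C_r$. For finite $k$ we also have $\sum_jx_j\le(k+1)^{r+1}\sum_j1/d_j\le C(k+1)^{2r}$. Since $U_m\ge U_n$ are integers, \eqref{eq:step} with $r=1$ gives
\[
\Prob{U_m\ne U_n}\le\E[U_m-U_n]\le(e^{C/n}-1)\,\E\,U_n\le C/n.
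\]

\emph{Case $k=2$.} A node in block $j\ge1$ is active only if its parent set is $\{j\}$, or $\{i,j\}$ with $i\in\pi_j$. Given $\xi$ and the earlier parent sets, this has probability at most $3/j$. In particular, node $j$ is active with probability at most $4/(b(j)+1)$ given $\xi$. If $U_m\ne U_n$, then by Lemma~\ref{lem:growth} some active node $j\ge n$ has an active node in block $j$. Therefore
\[
\Prob{U_m\ne U_n}\le\E\sum_{j=n}^{m-1}\xi_j\cdot\frac3j\cdot\frac4{b(j)+1},
\]
and \eqref{eq:k2sum} proves the localization bound.

For the moments, let $K=2\cdot3^{r+2}$ and $J=\lceil K\rceil$. If $m\le J$, the bound $|[G]|\le3^J$ suffices. Otherwise, for $J\le j\le m$ define the $\Fs_j$-measurable variable
\[
\Phi_j=U_j^r\exp\Bigl(K\sum_{j\le u\le S_j,\ u\text{ active}}\frac1u\Bigr).
\]
To pass from $\Phi_j$ to $\Phi_{j+1}$, we divide by $e^{K/j}$ if $j$ is active, and then multiply by one factor for each node $v$ in block $j$. This factor is $1$ unless $v$ is active, in which case it is $(T_v/T_{v-1})^re^{K/v}$. Note that $K/v\le K/j\le1$.

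If $j$ is not active, each factor is at most $e^{K/j}\le1+2K/j$, so its conditional mean is at most $1+6K/j^2$. If $j$ is active, each factor is at most $3^{r+1}$, so its conditional mean is at most $1+3^{r+2}/j=1+K/(2j)$. In both cases, Lemma~\ref{lem:blocks}(a) gives
\[
\E[\Phi_{j+1}\mid\Fs_j]\le\Phi_j\,e^{12K/j^2}.
\]
Also $\Phi_J\le3^{(r+1)S_J}$. One more application of Lemma~\ref{lem:blocks}(a) yields
\[
\E\,|[G]|^r\le\E\,\Phi_m\le e^{24}\,\E\,\Phi_J\le\exp\bigl(24+2\cdot3^{r+1}J\bigr)\le\exp(C\,9^r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:essential}]
We may assume $m\ge2$. Because $d_0=d_1=1$, the conditional probability of $\xi_1=0$ given $S_2=s$ is $1/(2^s-1)\ge2^{-s}$. Since $\E\,S_2\le4$, Jensen's inequality gives $\Prob{\xi_1=0}\ge1/16$.

A node $v$ in block $j\ge1$ is the head of a covered edge exactly when $\pi_v=\pi_j\cup\{j\}$. This set belongs to $\As_j$ exactly when $|\pi_j|<k$. Let $I_j$ be the indicator of the latter event. Fix an admissible $\xi$ with $\xi_1=0$. Let $Q$ be the law under which the parent sets are drawn in order, each uniformly among the choices that create no covered edge. This is possible because $d_j\ge2$ for $j\ge2$. Jensen's inequality and the bound $\log(1-x)\ge-2x$ on $[0,1/2]$ give
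\[
\Prob{G\text{ is essential}\mid\xi}=\E_Q\prod_{j=2}^{m-1}\Bigl(1-\frac{I_j}{d_j}\Bigr)^{\xi_j}\ge\exp\Bigl(-2\sum_{j=2}^{m-1}\frac{\xi_j\,\E_QI_j}{d_j}\Bigr).
\]
For $k\ge3$, the last sum is at most $R=\sum_{j\ge2}\xi_j/d_j$. For $k=2$, we have $\E_QI_j\le1/(b(j)-1)$ when $b(j)\ge2$, so $\E_QI_j\le3/(b(j)+1)$ always. The sum is then at most $R=\sum_{j\ge2}3\xi_j/(j(b(j)+1))$.

In either case $\E\,R\le C_0$ for an absolute constant $C_0$, by Lemma~\ref{lem:blocks}(a) or by \eqref{eq:k2sum}. By Markov's inequality, the event $\{\xi_1=0,\ R\le32C_0\}$ has probability at least $1/32$. So $G$ is essential with probability at least $e^{-64C_0}/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Lemmas~\ref{lem:moments} and~\ref{lem:essential}.

For (b), the law of $|[G]|$ is within $C(\log n)/n$ of the law of $U_n$ in total variation, uniformly in $m\ge n$ and $k$. The variable $U_n$ is a function of $G_{S_n}$. By Lemma~\ref{lem:limit}, for each $k$ the laws of $|[G]|$ thus form a Cauchy sequence in $m$. Call the limit $\nu_k$. By the second part of that lemma, the law of $|[G]|$ tends to $\nu_\infty$ as $\min(m,k)\to\infty$.

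Hence for every $\delta>0$ there is $L$ such that this law is within $\delta$ of $\nu_\infty$ whenever $m,k\ge L$. Then $\nu_k$ is also within $\delta$ of $\nu_\infty$ for $k\ge L$. Only finitely many $k$ are smaller than $L$, so the convergence is uniform. Part (c) follows from (a), (b) and \eqref{eq:ratios}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
We prove upper bounds on $\Prob{|[G]|\ge t}$ for all $m$, and lower bounds for all sufficiently large $m$. This covers both meanings of $p_k(t)$.

\emph{Case $k=\infty$.} Here $d_j=2^{j-1}$ for $j\ge1$. Let $n$ be large. If $m<n$, then $|[G]|\le m!<n!$, so assume $m\ge n$. By Lemmas~\ref{lem:encoding} and~\ref{lem:blocks}(c), with probability at least $e^{-n}\prod_{j<n}d_j^{-1}$ the first $n$ blocks are singletons and $G_n$ is complete. In that event $|[G]|\ge T_n=n!$. Hence
\begin{align}
\Prob{|[G]|\ge n!}\ge e^{-n}2^{-n^2/2}. \label{eq:tail_lower}
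\end{align}

For the upper bound, define $r$ by $(n+1)^{r+1}=d_n$, so that $r\sim n\log2/\log n$. Set $x_0=0$. For $j<n$ we have $d_j(1+x_j)\le2d_n$. By Lemma~\ref{lem:growth}, $\E\,U_n^r\le\E\prod_{j<n}(1+x_j)^{\xi_j}$. Apply Lemma~\ref{lem:blocks}(c), use $y+1\le2^{s_0+\dots+s_{n-1}}$, and sum over all $s_j\ge0$:
\[
\E\,U_n^r\le\prod_{j<n}\Biggl(\frac{d_n}{d_j}\sum_{s\ge0}\frac1{s!}\Bigl(\frac{2d_j(1+x_j)}{d_n}\Bigr)^s\Biggr)\le2^{n(n+1)/2}e^{4n}.
\]
Next, $x_n=1$, and $x_{j+1}/x_j\le\frac12e^{(r+1)/(n+1)}\le\frac34$ for $j\ge n$. So \eqref{eq:step} gives $\E\,|[G]|^r\le e^8\,\E\,U_n^r$. Since $(n!)^r=2^{(1+o(1))n^2}$, Markov's inequality yields
\begin{align}
\Prob{|[G]|\ge n!}\le2^{-(1/2+o(1))n^2}. \label{eq:tail_upper}
\end{align}
If $n!\le t<(n+1)!$, then $n\sim\log t/\log\log t$. The claim follows from \eqref{eq:tail_upper} for $n$ and \eqref{eq:tail_lower} for $n+1$.

\emph{Case $k<\infty$.} Choose $r$ with $(k+1)^{2r}=\log t$. For large $t$, Lemma~\ref{lem:moments} and Markov's inequality give
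\[
\Prob{|[G]|\ge t}\le t^{C-r}\le\exp(-c_k\log t\,\log\log t).
\]
For the lower bound, let $n=\lceil\log_2t\rceil$ and $m\ge2n$. Consider the event that
\[
\xi_0=n,\qquad\xi_1=\dots=\xi_n=1,\qquad\xi_{n+1}=\dots=\xi_{2n-1}=0,
\]
and that $\pi_{n+j}=\{j\}$ for $j\in[n]$. Then $G_{2n}$ consists of $n$ disjoint edges, so $|[G]|\ge2^n\ge t$. By Lemmas~\ref{lem:encoding} and~\ref{lem:blocks}(c), the event has probability at least $e^{-2n}/(n!\prod_{j<2n}d_j)\ge\exp(-C_kn\log n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Z}]
In this proof all constants may depend on $k$. Norms and inner products of vectors are those of $\ell^2(\{0,1,\dots\})$, and error terms in vector identities are measured in norm.

Let $M_j=P^{\top}D_j$, which has norm at most $1$. Let $\vv_0$ be the indicator vector of $0$, and let $\vv_{j+1}=M_j\vv_j$. Then $Z_m=\vv_m(0)$. We construct approximate leading eigenvectors of $M_j$, prove a spectral gap, and show that $\vv_j$ follows these eigenvectors.

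For $j\ge1$, $d_j$ is a polynomial in $j$ of degree $k-1$. Hence $h_j:=-\log q_j=(k-1)/j+\Oh(j^{-2})$. For large $j$ put
\[
\eps_j=(2h_j)^{1/3},\qquad\eta_j=\frac{\eps_{j+1}}{\eps_j}-1=\Oh(\eps_j^3),\qquad\lambda_j=1-\frac\omega2\eps_j^2+\frac7{12}\eps_j^3.
\]
We drop the index $j$ when it is clear. Let $X=N-1$, so that $\E X=0$ and $\E X^2=\E X^3=1$.

Let $f(z)=\Ai(z-\omega)/\Ai'(-\omega)$. Then $f>0$ on $(0,\infty)$, $f''=(z-\omega)f$, $f(0)=f''(0)=0$ and $f'(0)=1$. Since $((z-\omega)f^2-f'^2)'=f^2$, and by integration by parts,
\begin{align}
\int_0^\infty f^2=1,\qquad\int_0^\infty ff'''=\frac12,\qquad\int_0^\infty f\,\bigl(\tfrac12f+zf'\bigr)=0. \label{eq:integrals}
\end{align}
Any derivative of $f$, multiplied by any polynomial, is $\Oh(e^{-z})$ on the whole real line. Also, $X$ has all exponential moments, and the vector $(\eps^{1/2}e^{-\eps y/2})_{y\ge0}$ has bounded norm. These facts bound the Taylor remainders in Steps 1 and 2.

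\emph{Step 1: the left approximate eigenvector.}
For a function $g$, write $[g]$ for the vector $y\mapsto\eps^{1/2}g(\eps(y+1))$. Put $\phi_j=[f]$ and $g_1=\frac12f+zf'$. Then $\phi_{j+1}=[f]+\eta[g_1]+\Oh(\eta^2)$.

Let $g$ be $f$ or $g_1$. Because $g(0)=0$ and $X\ge-1$, we have, with $z=\eps(y+1)$,
\[
(M_j^\top[g])(y)=\eps^{1/2}e^{-\eps^2z/2+\eps^3/2}\,\E\,g(z+\eps X).
\]
Taylor expansion gives
\[
M_j^\top[g]=\Bigl[g+\frac{\eps^2}2(g''-zg)+\eps^3\Bigl(\frac{g'''}6+\frac g2\Bigr)\Bigr]+\Oh(\eps^4).
\]
Hence the residual $\ev_j=M_j^\top\phi_{j+1}-\lambda_j\phi_j$ satisfies
\[
\ev_j=\eps^3\Bigl[\frac{f'''}6-\frac f{12}\Bigr]+\eta\,[g_1]+\Oh(\eps^4).
\]
By \eqref{eq:integrals}, both bracketed functions are orthogonal to $f$ in $L^2(0,\infty)$. The corresponding inner products of vectors are Riemann sums with error $\Oh(\eps)$. Therefore
\begin{align}
\norm{\phi_j}=1+\Oh(\eps),\qquad\norm{\ev_j}=\Oh(\eps^3),\qquad\ip{\ev_j}{\phi_j}=\Oh(\eps^4). \label{eq:left}
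\end{align}

\emph{Step 2: the right approximate eigenvector.}
The reversed walk can jump across the boundary, so a correction is needed there. Define $H(y)=0$ for $y<0$, and
\[
\sum_{y\ge0}H(y)x^y=\frac1{2(e^{x-1}-x)}.
\]
Comparing coefficients gives $H(0)=e/2$ and $\E\,H(y-X)=H(y)$ for $y\ge0$. If $|x|\le1$ and $x\ne1$, then
\[
|1-e^{x-1}|=|1-x|\,\Bigl|\int_0^1e^{s(x-1)}ds\Bigr|<|1-x|.
\]
So the only pole in the closed unit disc is $x=1$. The principal part there is $(1-x)^{-2}+\frac13(1-x)^{-1}$. Hence the function $\Delta(y)=H(y)-y-\frac43$, defined on all integers, is $\Oh(e^{-cy})$. It also satisfies $\E\,\Delta(y-X)=\Delta(y)$ for $y\ge0$. For all integers $y$ put
\[
\chi_j(y)=\eps^{1/2}f\bigl(\eps(y+\tfrac43)\bigr)+\eps^{3/2}\Delta(y).
\]
As a vector, $\chi_j$ is restricted to $y\ge0$. Since $f(z)-z=\Oh(|z|^3)$, we have $\chi_j(y)=\Oh(\eps^{7/2}|y|^3)$ for $y<0$. So for $y\ge0$,
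\begin{align*}
(M_j\chi_j)(y)&=\E\bigl[e^{-h(y-X)}\chi_j(y-X)\,\mathbf{1}\{X\le y\}\bigr]\\
&=\E\bigl[e^{-h(y-X)}\chi_j(y-X)\bigr]+\Oh(\eps^{7/2}e^{-y}).
\end{align*}
With $z=\eps(y+\frac43)$, the two parts of $\chi_j$ satisfy
\begin{align*}
\E\bigl[e^{-h(y-X)}f(z-\eps X)\bigr]&=f(z)+\frac{\eps^2}2\bigl(f''(z)-zf(z)\bigr)+\Oh(\eps^3e^{-z})\\
&=\lambda f(z)+\Oh(\eps^3e^{-z}),\\
\E\bigl[e^{-h(y-X)}\Delta(y-X)\bigr]&=\lambda\Delta(y)+\Oh(\eps^2e^{-cy}).
\end{align*}
Thus $M_j\chi_j=\lambda_j\chi_j+\Oh(\eps^3)$.

The definitions also give $\chi_j=\phi_j+\Oh(\eps)$ and $\chi_{j+1}=\chi_j+\Oh(\eps^3)$. So $\ip{\phi_j}{\chi_j}$ equals $1+\Oh(\eps)$, and it changes by $\Oh(\eps^3)$ from $j$ to $j+1$. The vectors $\psi_j=\chi_j/\ip{\phi_j}{\chi_j}$ therefore satisfy
\begin{align}
\ip{\phi_j}{\psi_j}=1,\qquad\psi_j=\phi_j+\Oh(\eps),\qquad M_j\psi_j=\lambda_j\psi_{j+1}+\Oh(\eps^3), \label{eq:right}
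\end{align}
and $\psi_j(0)=\frac e2\,\eps^{3/2}(1+\Oh(\eps))$.

\emph{Step 3: a spectral gap.}
The operator $-d^2/dz^2+z$ on $(0,\infty)$, with a Dirichlet condition at $0$, has discrete simple spectrum $\omega<\omega_2<\cdots$, given by the negated zeros of $\Ai$. Its first eigenfunction is $f$. Fix $\omega'\in(\omega,\omega_2)$. We claim that for all large $j$,
\begin{align}
\ip{\phi_j}{\wv}=0\quad\Longrightarrow\quad\norm{M_j\wv}^2\le(1-\omega'\eps^2)\norm{\wv}^2. \label{eq:gap}
\end{align}
Suppose that unit vectors $\wv$ violate this along a sequence $j\to\infty$. Let $\uv=D_j\wv$, extended by zero to the negative integers, and let $\widehat\uv$ be its Fourier series. The vector $M_j\wv$ is a restriction of the convolution of $\uv$ with the law of $X$, and $|\E\,e^{i\theta X}|^2=e^{-2(1-\cos\theta)}$. Also,
\[
1-\norm{\uv}^2=\sum_y(e^{2hy}-1)\uv(y)^2\ge\eps^3\sum_yy\,\uv(y)^2.
\]
By Parseval's identity,
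\begin{align}
\sum_y\eps y\,\uv(y)^2+\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-e^{-2(1-\cos\theta)}}{\eps^2}\,|\widehat\uv(\theta)|^2\,d\theta\le\frac{1-\norm{M_j\wv}^2}{\eps^2}<\omega'. \label{eq:energy}
\end{align}
Moreover, $1\ge\norm{\uv}\ge\norm{M_j\wv}\to1$, and $\norm{\wv-\uv}^2\le1-\norm{\uv}^2\to0$.

Let $F$ be the piecewise linear function with $F(\eps y)=\eps^{-1/2}\uv(y)$ for all integers $y$. On $[-\pi,\pi]$ we have $1-e^{-2(1-\cos\theta)}\ge c\theta^2$. So \eqref{eq:energy} bounds both $\int F'^2=\eps^{-2}\sum_y(\uv(y+1)-\uv(y))^2$ and $\int|z|F^2$. By Rellich's theorem, a subsequence converges in $L^2(\mathbb{R})$ to some $F_\infty\in H^1(\mathbb{R})$ that vanishes on $(-\infty,0]$. The step functions $\eps^{-1/2}\uv(\lfloor z/\eps\rfloor)$ are within $\Oh(\eps)$ of $F$ in $L^2$, so they have the same limit. Hence $\int F_\infty^2=1$ and $\int fF_\infty=0$.

The Fourier transform of $F$ satisfies $|\widehat F(s)|^2\le\eps|\widehat\uv(\eps s)|^2$. In \eqref{eq:energy}, substitute $\theta=\eps s$, and restrict the sum and the integral to $\eps y\le L$ and $|s|\le L$. Letting $j\to\infty$ and then $L\to\infty$ gives
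\[
\int_0^\infty\bigl(zF_\infty^2+F_\infty'^2\bigr)\le\omega'<\omega_2.
\]
This contradicts the variational characterization of $\omega_2$, and proves \eqref{eq:gap}.

\emph{Step 4: following the eigenvector.}
Fix a large $j_0$, and put $\Lambda_j=\prod_{j_0\le i<j}\lambda_i$. For now, let $(\vv_j)_{j\ge j_0}$ be any nonzero, nonnegative solution of $\vv_{j+1}=M_j\vv_j$ in $\ell^2$. Write
\[
\vv_j=a_j\psi_j+\wv_j,\qquad a_j=\ip{\phi_j}{\vv_j}>0,\qquad\rho_j=\norm{\wv_j}/a_j,
\]
so that $\ip{\phi_j}{\wv_j}=0$. We have $a_{j+1}=\lambda_ja_j+\ip{\ev_j}{\vv_j}$ and
\[
\wv_{j+1}=M_j\wv_j+a_j(M_j\psi_j-\lambda_j\psi_{j+1})+(\lambda_ja_j-a_{j+1})\psi_{j+1}.
\]
By \eqref{eq:left}, \eqref{eq:right} and \eqref{eq:gap}, with constants that do not depend on the solution,
\begin{align}
a_{j+1}=\lambda_ja_j\bigl(1+\Oh(\eps^4+\eps^3\rho_j)\bigr),\qquad\norm{\wv_{j+1}}\le(\lambda_j-c\eps^2)\norm{\wv_j}+C\eps^3a_j. \label{eq:recursion}
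\end{align}

If $j_0$ is large enough, there are two alternatives. Suppose first that $\rho_j>1$ for all $j\ge j_0$. Then $\norm{\wv_{j+1}}\le(\lambda_j-c\eps^2/2)\norm{\wv_j}$. Since $\sum_j\eps_j^2=\infty$, it follows that $a_j<\norm{\wv_j}=o(\Lambda_j)$.

Suppose instead that $\rho_j\le1$ for some $j\ge j_0$. Then \eqref{eq:recursion} gives
\[
\rho_{j+1}\le(1-c\eps^2/2)\rho_j+C'\eps^3\le1,
\]
so this inequality holds from then on. Since $\eps_{j+1}\ge\eps_j(1-c\eps_j^2/4)$, induction gives $\rho_j\le K\eps_j$ for a sufficiently large $K$. Now \eqref{eq:recursion} reads $a_{j+1}=\lambda_ja_j(1+\Oh(j^{-4/3}))$. Therefore
\begin{align}
a_j=a\,\Lambda_j\bigl(1+\Oh(j^{-1/3})\bigr)\ \text{ for some }a>0,\qquad\rho_j=\Oh(\eps_j). \label{eq:track}
\end{align}

Our original solution falls under the second alternative. To see this, start another solution at time $j_0$ from a finitely supported truncation of $\phi_{j_0}$. By \eqref{eq:left} and \eqref{eq:right}, the truncation can be chosen with $\rho_{j_0}\le1$, so this solution satisfies \eqref{eq:track}. The original $\vv_{j_0}$ has strictly positive entries, so it dominates a positive multiple of the truncation. The matrices $M_j$ are nonnegative and preserve this domination. Thus $a_j/\Lambda_j$ is bounded away from zero for the original solution, which excludes the first alternative.

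\emph{Step 5: the value at $0$.}
Let $\Sigma$ be a sum of $s+1$ independent copies of $X$. The hitting time theorem \cite{HK} states that a walk with these steps, started at $y\ge0$, first hits $-1$ at time $s+1$ with probability $\frac{y+1}{s+1}\Prob{\Sigma=-y-1}$. This probability also equals $e^{-1}P^s(y,0)$. Since $\E\,\Sigma^2=s+1$ and $\max_x\Prob{\Sigma=x}\le C(s+1)^{-1/2}$, we obtain $\sum_yP^s(y,0)^2\le C(s+1)^{-3/2}$. As $M_j\le P^\top$ entrywise, every vector $\uv$ satisfies
\begin{align}
|(M_{m-1}\cdots M_{m-s}\uv)(0)|\le C(s+1)^{-3/4}\norm{\uv}. \label{eq:smooth}
\end{align}

Let $t=\lfloor m^{2/3}\rfloor$, $n=m-t$ and $\eps=\eps_m$. For $n\le i\le m$ we have $\eps_i=\Theta(\eps)$ and $\Lambda_i/\Lambda_n=\Theta(1)$. Telescoping gives
\[
\frac{\vv_m}{a_n}=\frac{\Lambda_m}{\Lambda_n}\psi_m+\sum_{i=n}^{m-1}\frac{\Lambda_i}{\Lambda_n}M_{m-1}\cdots M_{i+1}(M_i\psi_i-\lambda_i\psi_{i+1})+M_{m-1}\cdots M_n\frac{\wv_n}{a_n}.
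\]
By \eqref{eq:right}, \eqref{eq:track} and \eqref{eq:smooth}, the last two terms contribute $\Oh(\eps^3t^{1/4}+\eps t^{-3/4})=\Oh(\eps^{5/2})$ at coordinate $0$. Therefore
\[
Z_m=\vv_m(0)=\frac{ae}2\,\Lambda_m\,\eps_m^{3/2}\bigl(1+\Oh(m^{-1/3})\bigr).
\]
Finally, $\eps_m^{3/2}=(2(k-1)/m)^{1/2}(1+\Oh(1/m))$, and
\[
\log\lambda_j=-\frac{\gamma_k}{3}j^{-2/3}+\frac{7(k-1)}{6j}+\Oh(j^{-4/3}).
\]
Summing over $j_0\le j<m$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Expanding the two leading binomial coefficients in $d_j$ gives
\[
d_j=\frac{j^{k-1}}{(k-1)!}\Bigl(1-\frac{(k-1)(k-2)}{2j}+\Oh_k(j^{-2})\Bigr).
\]
So for some $c_k>0$,
\[
\prod_{j<m}d_j=c_k\,\frac{(m!)^{k-1}}{((k-1)!)^m}\,m^{-k(k-1)/2}\bigl(1+\Oh_k(1/m)\bigr).
\]
Insert this and Lemma~\ref{lem:Z} into \eqref{eq:count}. The exponent of $m$ is
\[
-\frac{k(k-1)}2+\frac{7(k-1)}6-\frac12=-\frac{3k^2-10k+10}6.
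\]
The statements about $\Es$ and $\Ms$ follow from Theorem~\ref{thm:main}(c).
\end{proof}

\section{Proofs of Results for Structure Learning}
\label{app:implications}

\begin{proof}[Proof of Corollary~\ref{cor:recovery}]
(a) Given $[G]$ and $\Data$, the DAG $G$ is uniform on $[G]$. So the success probability is at most $\E[1/|[G]|]=\beta_{m,k}$.

(b) The success probability is $\E\bigl[\mathbf{1}\{\zeta(\Data)\in[G]\}/|[G]|\bigr]\ge\beta_{m,k}-\delta$.

(c) Join two members of $[G]$ if they differ in exactly one edge. By (F2) the resulting graph is connected. Every edge of $G$ with undetermined orientation is reversed along some link of a spanning tree of this graph. There are thus at most $|[G]|-1$ such edges, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
The entropy of $[G]$ is $\log|\Gs|-\E\log|[G]|$. By Theorem~\ref{thm:main}(a), the variables $\log|[G]|$ are uniformly integrable, and the first claim follows. By Theorem~\ref{thm:main}(b), $\E\log|[G]|$ converges as $m\to\infty$. The expansion now follows from Theorem~\ref{thm:count} and Stirling's formula.
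\end{proof}

\end{appendices}
\end{document}
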